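# Global convergence and complexity of Newton's method for monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $F(x)+G(x)\ni0$ in a Hilbert space, where $F$ has a continuous coercive derivative, $G$ is any maximal monotone operator, and the linearized inclusions are solved exactly. With a step-length rule, the method converges under a centered condition that is sharp for solvability, without any Lipschitz condition on $F'$.

If $F$ is self-concordant and a solution exists, damping by $1/(2(1+\lambda)^2)$, where $\lambda$ is the Newton decrement, leads from every starting point to the region of quadratic convergence. This takes $O(\Gamma)$ steps, where $\Gamma$ is an affine invariant initial gap. The factor $1/(1+\lambda)$ used in minimization fails already in the plane. The order $\lambda^{-2}$ is necessary for rules depending only on $\lambda$, and no line search improves the worst-case order $\Gamma$.

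Damping the right-hand side instead takes $O(1+\sqrt\Gamma)$ evaluations of $F$ and $F'$. In high dimension this is optimal among all deterministic methods that use local information about $F$.

*2020 Mathematics Subject Classification:* 65J15, 47H05, 49M15, 90C51, 90C60.

*Key words and phrases:* generalized equation, maximal monotone operator, damped Newton method, self-concordance, global convergence, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space and $D\subseteq H$ an open convex set. We seek a solution $x^*$ of

$$F(x)+G(x)\ni0,\tag{1}$$

where $F:D\to H$ is continuously differentiable and $G$ is maximal monotone. The Newton direction $d=d(x)$ and the decrement $\lambda(x)$ are defined by

$$F(x)+F'(x)d+G(x+d)\ni0,\qquad \lambda(x)=\langle F'(x)d,d\rangle^{1/2}.\tag{2}$$

Writing $d_n=d(x_n)$ and $\lambda_n=\lambda(x_n)$, we consider the iteration

$$x_{n+1}=x_n+t_nd_n\qquad(n\ge0).\tag{3}$$

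For $t_n=1$, Uko [16] and Argyros [1] proved convergence when the initial residual is small relative to Lipschitz and center-Lipschitz constants of $F'$. We ask what can be guaranteed, and at what cost, when such a hypothesis fails.

For minimization there is a classical answer. If $F=\nabla f$ with $f$ self-concordant and $G=0$, the choice $t_n=1/(1+\lambda_n)$ reaches the region of quadratic convergence in $O(f(x_0)-\min f)$ steps [10]. This extends to subdifferentials $G$ [14]. The proofs use the decrease of the objective, which a general inclusion does not have.

Without an objective, local convergence and short-step barrier methods are available [10, Chapter 7], [15]. For saddle functions, Nemirovski [8] gave a Newton-type method whose cost is bounded by a universal function of the duality gap. Line searches for variational inequalities appear in [6], [13]. Extragradient methods [7], [5] treat general $G$, but their bounds require a Lipschitz constant for $F'$ in a fixed norm, which barriers lack. We know of no global affine invariant bound for (3) with general monotone $F$ and $G$.

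For $y_0\in G(x_0)$ define the *initial gap*

$$\Gamma=\langle F(x_0)+y_0,\;x_0-x^*\rangle.\tag{4}$$

Our results are as follows. In (b)–(d), $F$ is self-concordant in the sense of Section 3, equation (1) is solvable, and steps are counted until $\lambda_n\le1/3$. From then on full steps converge quadratically.

(a) With backtracking, (3) converges under a one-sided condition centered at $x_0$. In the notation of [1] this covers the range $2L_0\eta<1$, with no Lipschitz constant $L$ (Theorem 1).

(b) The choice $t_n=1/(2(1+\lambda_n)^2)$ works from every starting point and needs at most $96\Gamma$ steps (Theorem 2).

(c) The choice $t_n=1/(1+\lambda_n)$ can fail on an open set of starting points. A rule $t_n=\tau(\lambda_n)\in(0,1]$ that always works must satisfy $\tau(\lambda)\le2/(\lambda^2-1)$ for $\lambda>1$. Every line search needs order $\Gamma$ steps in the worst case (Theorem 3).

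(d) A path search needs at most $1+14\sqrt\Gamma$ evaluations of $F$ and $F'$ (Theorem 4). No deterministic method using local information has a better dimension-independent order (Theorem 5).

Applications to long-step barrier methods and saddle point problems are given at the end of the paper.

## 2. Semilocal analysis of method (3)

In [1], [16] the operator $G$ is strongly monotone with a modulus $a\ge0$. Replacing $F,G$ by $F+aI,\ G-aI$ changes neither (1) nor $d(x)$, so we take $a=0$.

We need the following standard fact; see [16, Lemma 2.2]. The Lipschitz estimate is immediate from monotonicity.

**LEMMA 1.** *If $M$ is a bounded linear operator with $\langle Mh,h\rangle\ge m\|h\|^2$ for some $m>0$, then $(M+G)^{-1}$ is everywhere defined, single-valued and $1/m$-Lipschitz.*

Thus $d(x)$ is well defined and continuous wherever $F'$ is coercive. Put

$$E(x,h)=F(x+h)-F(x)-F'(x)h.$$

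The next inequality takes the place of the decrease of an objective. For normal cones it is closely related to the gap function computation of Marcotte and Dussault [6]. We shall use it with two fixed centers, $x_0$ and $x^*$.

**LEMMA 2.** *For $u,y\in H$ set*

$$V(x)=\langle F(x)+y,x-u\rangle,\qquad \gamma=\sup\{\langle v-y,u-p\rangle:\ p\in H,\ v\in G(p)\}.$$

*Suppose $F'(x)$ is coercive, $d=d(x)$, $0<t\le1$ and $x_+=x+td\in D$. Then*

$$V(x_+)\le(1-t)V(x)+t\gamma-t(1-t)\lambda(x)^2+\langle E(x,td),x_+-u\rangle.\tag{5}$$

*Moreover $\gamma\ge0$, with equality if $y\in G(u)$.*

*Proof.* The polynomial $q(t)=\langle F(x)+y+tF'(x)d,\ x-u+td\rangle$ has leading coefficient $\lambda(x)^2$. Hence

$$q(t)=(1-t)q(0)+tq(1)-t(1-t)\lambda(x)^2.$$

Here $q(0)=V(x)$, and $q(1)\le\gamma$ because $-F(x)-F'(x)d\in G(x+d)$. Since $V(x_+)=q(t)+\langle E(x,td),x_+-u\rangle$, we obtain (5). The last assertion follows from maximal monotonicity. ∎

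For a solution $x^*$, the choice $u=x^*$, $y=-F(x^*)$ gives $\gamma=0$ and the function

$$V_*(x)=\langle F(x)-F(x^*),x-x^*\rangle.$$

**THEOREM 1.** *Let $y_0\in G(x_0)$ and $\|F(x_0)+y_0\|\le b_0$, and let $D$ contain the closed ball $U$ of center $x_0$ and radius $R$. Suppose a continuous function $c:[0,R]\to(0,\infty)$ satisfies*

$$\langle F'(x)h,h\rangle\ge c(\|x-x_0\|)\|h\|^2\quad(x\in U,\ h\in H),\qquad b_0<\int_0^Rc(r)\,dr.\tag{6}$$

*Fix $0<\varepsilon<R(\int_0^Rc-b_0)$ and put $\sigma_n=\sum_{j<n}t_j$. Let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $x_n+td_n\in U$ and*

$$2R\|E(x_n,td_n)\|\le\tfrac12t(1-t)\lambda_n^2+\frac{t\varepsilon}{1+\sigma_n}.\tag{7}$$

*Then (3) is well defined and converges to the unique solution $x^*$ of (1) in $U$. Moreover $t_n=1$ for large $n$, and the convergence is Q-superlinear.*

*Proof.* Let $m=\min c$ and $V_0(x)=\langle F(x)+y_0,x-x_0\rangle$. Integration of (6) gives

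$$V_0(x)\ge r\Big(\int_0^rc-b_0\Big),\qquad r=\|x-x_0\|.$$

Hence there is $R_1<R$ such that $x\in U$ and $V_0(x)\le\varepsilon$ imply $\|x-x_0\|\le R_1$.

Let $N_U$ be the normal cone operator of $U$. The operator $F+N_U$ is maximal monotone, because $F$ is monotone and continuous on $U$. Its sum with $G$ is also maximal monotone, because $\operatorname{dom}G$ meets the interior of $U$; see [12] for both facts. This sum has bounded domain, so it has a zero $x^*$. Monotonicity of $G+N_U$ gives $V_0(x^*)\le0$. Thus $x^*$ is interior to $U$ and solves (1). It is unique in $U$, since $F$ is strongly monotone there.

If $V_0(x_n)\le\varepsilon$, then $x_n$ is interior to $U$, and $t_n$ exists because $E(x_n,td_n)=o(t)$. By (5) and (7), both $V=V_0$ and $V=V_*$ satisfy

$$V(x_{n+1})\le(1-t_n)V(x_n)-\tfrac12t_n(1-t_n)\lambda_n^2+\frac{t_n\varepsilon}{1+\sigma_n}.\tag{8}$$

In particular $V_0(x_{n+1})\le\varepsilon$. By induction the sequence is well defined and $\|x_n-x_0\|\le R_1$.

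Suppose $\sigma_n$ is bounded. Then $t_n\to0$, and (8) with $V=V_*\ge0$ gives $\sum t_n\|d_n\|^2<\infty$. By the Cauchy–Schwarz inequality, $\sum t_n\|d_n\|<\infty$. So $x_n$ converges to an interior point of $U$, and $d_n$ is bounded. Continuity of $F'$ at that point gives $E(x_n,2t_nd_n)=o(t_n)$. The step $2t_n$ would therefore be accepted for large $n$, a contradiction.

Thus $\sigma_n\to\infty$, and (8) yields $V_*(x_n)\to0$. As $V_*(x_n)\ge me_n^2$, where $e_n=\|x_n-x^*\|$, we get $e_n\to0$. Lemma 1 now gives

$$\|x_n+d_n-x^*\|\le m^{-1}\|E(x_n,x^*-x_n)\|=o(e_n).\tag{9}$$

Consequently $\|d_n\|=O(e_n)$, $e_{n+1}=O(e_n)$, and $E(x_n,td_n)=o(te_n)$ uniformly in $0<t\le1$. By (5), $V_*(x_{n+1})\le(1-t_n/2)V_*(x_n)$ for large $n$. Hence $e_n=O(\exp(-\sigma_n/4))$, so that $t=1$ eventually passes the test (7). Estimate (9) finishes the proof. ∎

**REMARK 1.** Suppose $F'(x_0)$ has coercivity constant $m_0$ and $\|F'(x)-F'(x_0)\|\le q_0\|x-x_0\|$ with $q_0>0$. Put $L_0=q_0/m_0$ and $\eta=b_0/m_0$, as in [1]. If

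$$2L_0\eta<1,$$

then (6) holds with $c(r)=m_0-q_0r$ and any $R$ slightly larger than $(1-\sqrt{1-2L_0\eta})/L_0$, provided $U\subseteq D$. The constant is sharp, since $b_0+m_0x+q_0x^2/2$ has no real zero when $2L_0\eta>1$.

For full steps, [1] assumes a condition such as $(L_0+L)\eta\le1$, and $L/L_0$ can be arbitrarily large. For $G=0$, the center condition alone is treated in [2] under $L_0\eta\le3-2\sqrt2$. The integral in (6) is the classical one of Hadamard's inverse function theorem. Theorem 1 shows that steps along the Newton direction reach this limit for every $G$.

## 3. Global analysis of method (3)

From now on we use the local norms

$$\|h\|_x=\langle F'(x)h,h\rangle^{1/2},\qquad \|w\|_x^*=\sup\{\langle w,h\rangle:\|h\|_x\le1\}.$$

We assume that $F$ is *self-concordant*, meaning that:

- **(H1)** $F'$ is locally Lipschitz, and each $F'(x)$ is coercive, with a constant that may depend on $x$;
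- **(H2)** $x\in D$ and $\|h\|_x<1$ imply $x+h\in D$;
- **(H3)** for $x\in D$ and $h,u,v\in H$,
$$\limsup_{s\to0}\frac{|\langle(F'(x+sh)-F'(x))u,v\rangle|}{|s|}\le2\|h\|_x\|u\|_x\|v\|_x.$$

This is the notion of [10, Chapter 7], stated without second derivatives. The operator $F'(x)$ need not be symmetric. The class contains the gradients of nondegenerate self-concordant barriers, and it is stable under addition of bounded monotone affine maps.

The next two lemmas are standard in substance [10], [15]. We prove them in the generality needed here.

**LEMMA 3.** *Let $x,x+h\in D$ and $r=\|h\|_x$. Then*

$$\langle F(x+h)-F(x),h\rangle\ge\frac{r^2}{1+r}\ge r-1.\tag{10}$$

*If $r<1$, then for all $v\in H$,*

$$(1-r)\|v\|_x\le\|v\|_{x+h}\le\frac{\|v\|_x}{1-r},\qquad \|E(x,h)\|_x^*\le\frac{r^2}{1-r}.\tag{11}$$

*Proof.* Let $h\ne0$. By (H1) and (H3), the function $s\mapsto1/\|h\|_{x+sh}$ is 1-Lipschitz. Hence $\|h\|_{x+sh}\ge r/(1+sr)$. Squaring and integrating gives (10).

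If $r<1$, we also have $\|h\|_{x+sh}\le r/(1-sr)$. For $v\neq0$, the derivative of $\log\|v\|_{x+sh}$ is almost everywhere at most $\|h\|_{x+sh}$ in absolute value. This gives the comparison of norms. Finally, by Taylor's formula,

$$|\langle E(x,h),v\rangle|\le\|v\|_x\int_0^1\frac{2(1-s)r^2}{(1-sr)^3}\,ds=\frac{r^2}{1-r}\|v\|_x.\qquad∎$$

By (10), equation (1) has at most one solution.

**LEMMA 4.** *Let $x\in D$.*

(i) *If $w\in F(x)+G(x)$, then $\lambda(x)\le\|w\|_x^*$. If also $x^*$ solves (1) and $r=\|x-x^*\|_x$, then*

$$\frac{r^2}{1+r}\le V_*(x)\le\langle w,x-x^*\rangle\le r\|w\|_x^*.\tag{12}$$

(ii) *If $\lambda=\lambda(x)<1$, then $x_+=x+d(x)\in D$, and some $w\in F(x_+)+G(x_+)$ satisfies $\|w\|_{x_+}^*\le\lambda^2/(1-\lambda)^2$.*

(iii) *If $\lambda(x)\le1/3$, then (1) has a solution $x^*$. The full-step iterates $z_k$ starting at $z_0=x$ satisfy $\lambda(z_k)\le1/3$ and $\|z_k-x^*\|_{z_k}\le(3/4)^{2^k}$ for $k\ge1$.*

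*Proof.* (i) Monotonicity of $G$ at $x$ and $x+d$ gives $\lambda(x)^2\le-\langle w,d\rangle$. Monotonicity at $x$ and $x^*$, together with (10), gives (12).

(ii) Take $w=E(x,d)$ and use (H2) and (11).

(iii) By (i) and (ii), for $k\ge1$ there are $w_k\in F(z_k)+G(z_k)$ with

$$\lambda(z_k)\le\|w_k\|_{z_k}^*\le\tfrac49(3/4)^{2^k}\le\tfrac14.$$

The decrements are summable, so the norms $\|\cdot\|_{z_k}$ are uniformly equivalent by (11). Hence $z_k$ converges to a point $x^*$ with $\|x^*-z_k\|_{z_k}\to0$. This point is in $D$ by (H2), and it solves (1) because the graph of $G$ is closed. The error bound follows from (12). ∎

Note that $V_*(x_0)\le\Gamma$ by (12). Both quantities can be very large when $x_0$ is near the boundary of $D$. To handle this case we also use

$$\mu=\inf_{y\in H}\Big\{\sup_{u\in D}\langle F(u)+y,x_0-u\rangle+\sup_{p\in H,\ v\in G(p)}\langle v-y,x_0-p\rangle\Big\}\in[0,\infty].\tag{13}$$

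The two suprema are the gaps associated with the Fitzpatrick functions [4] of $F$ and $G$. If $F=\nabla f$ and $G=\partial g$, then convexity and the choice $y=-\nabla f(x^*)$ give $\mu\le(f+g)(x_0)-\min(f+g)$.

**THEOREM 2.** *Assume (H1)–(H3), and let (1) have a solution $x^*$. Start (3) at any $x_0\in D$, with*

$$t_n=\begin{cases}\dfrac1{2(1+\lambda_n)^2}&\text{if }\lambda_n>1/3,\\[2mm]1&\text{if }\lambda_n\le1/3.\end{cases}\tag{14}$$

*Then the iterates remain in $D$ and converge to $x^*$. The first index $N$ with $\lambda_N\le1/3$ satisfies*

$$N\le96V_*(x_0),\qquad N\le192(1+\mu)\big(1+2\log(1+14V_*(x_0))\big).\tag{15}$$

*In particular $N\le96\Gamma$ if $G(x_0)\ne\emptyset$. Moreover $\|x_{N+k}-x^*\|_{x_{N+k}}\le(3/4)^{2^k}$ for $k\ge1$.*

*Proof.* Consider a step with $\lambda=\lambda_n>1/3$, and write $t=t_n$. Then

$$t\le\tfrac9{32},\qquad t\lambda\le\tfrac18,\qquad t\lambda^2\ge\tfrac1{32}.$$

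Thus $x_{n+1}\in D$. By (11), $\|E(x_n,td_n)\|_{x_n}^*\le\omega$, where

$$\omega=\frac{t^2\lambda^2}{1-t\lambda}=\frac{t\lambda^2}{2+3\lambda+2\lambda^2}\le\frac t2,\qquad \omega(1+t\lambda)\le\frac{81}{224}\,t\lambda^2.$$

Let $V,u,\gamma$ be as in Lemma 2, and let $W\ge0$ be a number with $\|x_n-u\|_{x_n}\le W+1$. The last term of (5) is then at most $\omega(W+1+t\lambda)$. Since $\frac{23}{32}-\frac{81}{224}>\frac13$, we obtain

$$V(x_{n+1})\le(1-t)V(x_n)+t\gamma+\tfrac12tW-\tfrac13t\lambda^2.\tag{16}$$

*The center $x^*$.* By (10) we may take $V=V_*$ and $W=V_*(x_n)$. Then

$$V_*(x_{n+1})\le(1-t/2)V_*(x_n)-\tfrac13t\lambda^2.\tag{17}$$

Each damped step lowers the nonnegative function $V_*$ by at least $1/96$. This proves the first bound in (15). Convergence and the error bound follow from Lemma 4(iii).

Since $\lambda^2>1/9$, inequality (17) also gives

$$V_*(x_{n+1})+\tfrac2{27}\le(1-t/2)\big(V_*(x_n)+\tfrac2{27}\big).$$

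Therefore

$$\sum_{n<N}t_n\le2\log(1+14V_*(x_0)).\tag{18}$$

*The center $x_0$.* We may assume $\mu<\infty$. Choose $y$ for which the two suprema in (13) are finite, and denote them by $\mu_1,\mu_2\ge0$. Take $V(x)=\langle F(x)+y,x-x_0\rangle$, so that $\gamma=\mu_2$. With $z=(x+x_0)/2$, inequality (10) gives

$$V(x)=2\langle F(x)-F(z),x-z\rangle+2\langle F(z)+y,z-x_0\rangle\ge\|x-x_0\|_x-2-2\mu_1.$$

Thus $W_n=V(x_n)+2\mu_1+2$ is admissible in (16), and for $n<N$,

$$0\le W_{n+1}\le W_n+t_n(2\mu_1+\mu_2+2)-\tfrac1{96}.$$

As $W_0=2\mu_1+2$, summation yields

$$N\le192(1+\mu_1+\mu_2)\Big(1+\sum_{n<N}t_n\Big).$$

Use (18) and take the infimum over $y$. ∎

**REMARK 2.** The hypotheses, the rule (14), and the quantities $\Gamma,\mu$ are invariant under the substitution $(F,G)\mapsto(S^*F\circ S,\ S^*G\circ S)$, for any bounded invertible linear $S$.

Suppose $D=H$, $F'$ is $q$-Lipschitz with $q>0$, and $F'$ has coercivity constant $m$ everywhere. After multiplication of (1) by $q^2/(4m^3)$, conditions (H1)–(H3) hold, and

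$$\sqrt\Gamma\le L\eta/2,\qquad\text{where }L=q/m,\quad\eta=b_0/m.$$

So $\sqrt\Gamma$ is an affine invariant counterpart of the Kantorovich number. Within this smaller class we claim no improvement on the methods of [5], [7], which exploit the fixed norm.

For large $\lambda$, the steps (14) are much shorter than those used in minimization. A single planar family shows that this cannot be avoided.

**THEOREM 3.** *Identify $\mathbb R^2$ with $\mathbb C$, let $D$ be the open unit disc, and for $K>0$ put*

$$F(x)=\frac{2x}{1-|x|^2},\qquad G(x)=iKx.\tag{19}$$

*Then (H1)–(H3) hold, $x^*=0$, and method (3) has the following properties.*

(i) *Let $\tau:[0,\infty)\to(0,1]$ be any function with $\tau(\ell)>2/(\ell^2-1)$ for some $\ell>1$. For suitable $K$ and $x_0\ne0$, the rule $t_n=\tau(\lambda_n)$ gives $|x_n|=|x_0|$ for all $n$.*

(ii) *For all large $K$, the rule $t_n=1/(1+\lambda_n)$ leaves the annulus $0<1-|x|^2\le120/K^2$ invariant.*

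(iii) *Let $K\ge5$ and $1-|x_0|^2=1/(2K)$, so that $\Gamma=4K-2$. For any real step lengths that keep the iterates in $D$, we have $|x_n|^2\ge4/5$ and $\lambda_n>1/3$ for all $n\le\Gamma/16$.*

*Proof.* The map $F$ is the gradient of the standard self-concordant barrier $-\log(1-|x|^2)$, so (H1)–(H3) hold [10]. Put

$$\rho=|x|^2,\qquad B=\frac2{1-\rho},\qquad A=B+\rho B^2.$$

In the radial and tangential frame at $x\ne0$,

$$F(x)+G(x)=\sqrt\rho\begin{pmatrix}B\\K\end{pmatrix},\qquad F'(x)+G=\begin{pmatrix}A&-K\\K&B\end{pmatrix}.$$

Solving (2), we find $d(x)=-(\alpha+i\beta)x$, where

$$\alpha=\frac{B^2+K^2}{AB+K^2},\qquad \beta=\frac{\rho KB^2}{AB+K^2},\qquad \lambda(x)^2=\rho\,\frac{B^3+AK^2}{AB+K^2}.\tag{20}$$

Consequently

$$|x+td|^2=\rho\big(1-2t\alpha+t^2(\alpha^2+\beta^2)\big).\tag{21}$$

The step $\hat t=2\alpha/(\alpha^2+\beta^2)$ preserves $|x|$, and any longer step increases it.

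(i) The quantity $\rho A$ increases from $0$ to $\infty$ on $0<\rho<1$. Let $\rho_1$ be the point where it equals $\ell^2$. For $\rho_1<\rho<1$ choose

$$K^2=\frac{B(\ell^2A-\rho B^2)}{\rho A-\ell^2}>0.$$

Then $\lambda(x)=\ell$ by (20). As $\rho\downarrow\rho_1$, we have $K\to\infty$ and $(\alpha,\beta)\to(1,0)$, so $\hat t\to2$. As $\rho\uparrow1$, we have

$$A\sim B^2,\qquad K^2\sim(\ell^2-1)B,\qquad \alpha\sim1/B,\qquad \beta^2\sim(\ell^2-1)/B,$$

so $\hat t\to2/(\ell^2-1)$. By continuity, $\hat t=\tau(\ell)$ for some $\rho$. The corresponding circle is invariant.

(ii) Put $\kappa=K^2/B=K^2(1-\rho)/2$. The annulus is $0<\kappa\le60$, and the iterates stay in $D$ by (H2). As $K\to\infty$, formulas (20) give $\lambda^2\to1+\kappa$ and $\hat t\to2/\kappa$, uniformly for $20\le\kappa\le60$. On this interval $1/(1+\sqrt{1+\kappa})>2/\kappa$. So for large $K$ a step from this part of the annulus decreases $\kappa$.

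If $\kappa\le20\le K$, then $K\le B$, and hence $\alpha\le2B/A\le2/(\rho B)$. By (21), a step increases $1-\rho$ by at most $2\rho\alpha\le2(1-\rho)$. The new value of $\kappa$ is therefore at most $60$.

(iii) Suppose $1-\rho\le1/K$. Then $\rho\ge4/5$ and $B\ge2K$. By (21), for every real $t$,

$$\rho-|x+td|^2\le\frac{\rho\alpha^2}{\alpha^2+\beta^2}\le\frac{(1+K^2/B^2)^2}{\rho K^2}\le\frac2{K^2}.$$

By induction, $1-|x_n|^2\le1/(2K)+2n/K^2\le1/K$ for $n\le K/4$. At these points (20) gives $\lambda^2\ge\rho B^2/A\ge8/9$. Finally, $\Gamma/16<K/4$. ∎

**REMARK 3.** The failure also occurs for ordinary saddle point problems. Let $\varphi(x)=-\log(1-|x|^2)$ and consider $\varphi(x)-\varphi(y)+K\langle x,y\rangle$ on the product of two discs. At $(x,ix)$ the Newton direction is $(d,id)$, with $d$ as above, and the decrement is $\sqrt2\,\lambda(x)$. The proof of (ii) still applies, since $1/(1+\sqrt{2+2\kappa})>2/\kappa$ for $20\le\kappa\le60$.

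## 4. The optimal complexity of equation (1)

By Theorem 3(iii), a faster method must leave the Newton line. We keep the linearization in (2) and damp its right-hand side. The idea is that of Ralph's path search [11] and of the path-following scheme of Dvurechensky and Nesterov [3]. The latter obtained a square-root bound, with a logarithmic factor, for self-concordant minimization.

Let $w_0=F(x_0)+y_0$, where $y_0\in G(x_0)$, and let $s_0=1$. Given $x_n$ and $s_n$, define $d_n(s)$ by

$$F(x_n)+F'(x_n)d_n(s)+G(x_n+d_n(s))\ni sw_0.\tag{22}$$

If $\|d_n(0)\|_{x_n}\le1/8$, put $s_{n+1}=0$. Otherwise choose $s_{n+1}\in(0,s_n)$ with $\|d_n(s_{n+1})\|_{x_n}=1/8$. In both cases set

$$x_{n+1}=x_n+d_n(s_{n+1}).\tag{23}$$

Each step uses one evaluation of $F$ and $F'$, followed by a scalar search in (22). We count only the evaluations. If $G$ is affine, the search amounts to solving a quadratic equation.

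**THEOREM 4.** *Assume (H1)–(H3), and let (1) have a solution. Then (23) is well defined, and the first index $N$ with $s_N=0$ satisfies*

$$N\le1+14\sqrt\Gamma,\qquad N\le15+(1+14\sqrt\mu)\lceil\log_2(2+\Gamma)\rceil.\tag{24}$$

*Moreover $\lambda(x_N)\le1/49$, and all later steps are full Newton steps for (1).*

*Proof.* We apply Lemma 4 to the operators $F-sw_0$, which have the same local norms as $F$. We claim that $F(z)+G(z)\ni s_nw_0$ has a solution $z_n$, and that

$$\|d_n(s_n)\|_{x_n}\le\tfrac1{49},\qquad \|x_n-z_n\|_{x_n}\le\tfrac1{48}.\tag{25}$$

For $n=0$ take $z_0=x_0$. If (25) holds, then $s_{n+1}$ exists because $d_n(s)$ is continuous in $s$. The step (23) is a full Newton step for $F-s_{n+1}w_0$ with decrement at most $1/8$. Lemma 4 therefore gives the claim for $n+1$. This also proves the last assertion of the theorem.

Suppose $s_{n+1}>0$. By (11) and (25),

$$\|z_{n+1}-z_n\|_{z_n}\ge\frac{47}{48}\Big(\frac18-\frac1{48}-\frac1{42}\Big)>\frac1{13}.$$

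Put $a_n=\langle w_0,x_0-z_n\rangle$. Monotonicity of $G$ and (10) give

$$(s_n-s_{n+1})(a_{n+1}-a_n)\ge\langle F(z_n)-F(z_{n+1}),z_n-z_{n+1}\rangle\ge\frac1{182}>\frac1{14^2}.\tag{26}$$

In particular $a_n$ increases from $a_0=0$. If $s_n>0$, then monotonicity of $F+G$ at $z_n$ and $x^*$ gives $\langle w_0,z_n-x^*\rangle\ge0$. Together with (13), this shows that

$$a_n\le\Gamma,\qquad s_na_n=\langle s_nw_0,x_0-z_n\rangle\le\mu.\tag{27}$$

If $s_k>0$, then (26) and the Cauchy–Schwarz inequality give

$$\frac k{14}\le\sum_{n<k}\sqrt{(s_n-s_{n+1})(a_{n+1}-a_n)}\le\sqrt\Gamma.$$

This proves the first bound.

For the second, let $J=\lceil\log_2(2+\Gamma)\rceil$. By the same argument and (27), at most $14\sqrt\mu$ steps have both $s_n$ and $s_{n+1}$ in a given interval $[2^{-j},2^{1-j}]$. Likewise, at most $14\sqrt{2^{-J}\Gamma}\le14$ steps have both in $(0,2^{-J}]$. At most $J$ further steps cross one of the points $2^{-1},\dots,2^{-J}$, and one step reaches $0$. ∎

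We now compare (23) with all other methods. A *deterministic local method* starts at $x_0=0$ and chooses each $x_{n+1}$ as an arbitrary function of the germs of $F$ at $x_0,\dots,x_n$. It may use all derivatives that exist at these points, and it may take steps of any length.

**THEOREM 5.** *Let $N\ge1$ and $\dim H\ge2N+1$. For every deterministic local method there is a problem (1) with $D=H$, $G=0$ and $F=\nabla f$ that satisfies (H1)–(H3), has a solution, and for which*

$$\Gamma\le48N^2,\qquad \|x_n-x^*\|_{x_n}>1,\qquad \lambda(x_n)>\tfrac12\qquad(0\le n\le N).$$

*Proof.* We use the resisting oracle technique of [9], with a chain whose links cancel each other near the origin. Define even functions $\psi,\chi$, vanishing at $0$, by

$$\psi''(t)=\max\Big\{\frac1{4N},\ \min\{1,2-|t|\}\Big\}^{-2},\qquad \chi''(t)=\max\{1,|t|\}^{-2}.$$

Both equal $t^2/2$ on $[-1,1]$. Moreover $\psi''\ge1$, $\psi'(3)\ge16N^2$ and $|\chi'|<2$.

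For orthonormal vectors $e_1,\dots,e_{N+1}$ put $\xi_j=\langle x,e_j\rangle$, and let $P$ be the projection onto the orthogonal complement of their span. Set

$$f(x)=\sum_{j=1}^N\big[\psi(\xi_j-\xi_{j+1})+\chi(\xi_j+\xi_{j+1})\big]+\xi_{N+1}^2+2\|Px\|^2-6N\xi_1.\tag{28}$$

This function is strongly convex with Lipschitz Hessian, so (H1) and (H2) hold and $x^*$ exists. For $k=\psi$ or $k=\chi$, the function $(k'')^{-1/2}$ is 1-Lipschitz. A term $k(\langle b,x\rangle)$ therefore contributes at most

$$2k''(\langle b,x\rangle)^{3/2}\,|\langle b,h\rangle\langle b,u\rangle\langle b,v\rangle|$$

to the left side of (H3). Summing and applying the Cauchy–Schwarz inequality proves (H3).

Let $0\le n\le N$. Near a point where $\xi_j=0$ for all $j>n$, the brackets in (28) with $j>n$ equal $\xi_j^2+\xi_{j+1}^2$. In a neighborhood of such a point,

$$f(x)=\sum_{j=1}^{n}\big[\psi(\xi_j-\xi_{j+1})+\chi(\xi_j+\xi_{j+1})\big]+\xi_{n+1}^2+2\Big(\|x\|^2-\sum_{j=1}^{n+1}\xi_j^2\Big)-6N\xi_1.\tag{29}$$

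This expression involves only $e_1,\dots,e_{n+1}$.

We choose the vectors while the method runs. When it presents $x_n$, take a unit vector $e_{n+1}$ orthogonal to $x_1,\dots,x_n,e_1,\dots,e_n$, and answer using (29). All answers agree with the final function (28), and

$$\langle x_n,e_{N+1}\rangle=0\qquad(0\le n\le N).\tag{30}$$

It remains to locate $x^*$. Write $\xi_j^*$ for its coordinates and $p_j=\psi'(\xi_j^*-\xi_{j+1}^*)$. The equation $\nabla f(x^*)=0$ and the bound $|\chi'|<2$ give

$$|p_1-6N|\le2,\qquad |p_j-p_{j-1}|\le4\quad(2\le j\le N),\qquad |2\xi_{N+1}^*-p_N|\le2.$$

Thus $N\le\xi_{N+1}^*\le5N$ and $p_j\le10N\le\psi'(3)$. The latter gives $\xi_j^*-\xi_{j+1}^*\le3$, so $\xi_1^*\le8N$. Since $F(0)=-6Ne_1$, we obtain $\Gamma=6N\xi_1^*\le48N^2$.

Finally, (28) and (30) give $\|x_n-x^*\|_{x_n}^2\ge2(\xi_{N+1}^*)^2\ge2$. Here $F'$ is symmetric and $G=0$, so $\lambda(x_n)=\|F(x_n)\|_{x_n}^*$. By (12), $\lambda(x_n)>1/2$. ∎

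**REMARK 4.** Consider solvable self-concordant problems with initial gap at most $\Gamma$, where $\Gamma$ is large and the dimension is unrestricted. By Theorems 2–5, the worst-case number of evaluations needed to reach $\lambda\le1/3$ is:

| Class of methods | Evaluations |
|---|---|
| Method (3) with $t_n=1/(1+\lambda_n)$ | infinite |
| Method (3) with the best step lengths | $\Theta(\Gamma)$ |
| Best deterministic local method | $\Theta(\sqrt\Gamma)$ |

The lower bound in the last line holds already for convex minimization. In particular, self-concordance alone does not permit a dimension-independent acceleration beyond the exponent $1/2$.

We close with two applications.

**EXAMPLE 1 (long-step barrier methods).** Let $D\subset\mathbb R^k$ be bounded, and let $\varphi$ be a self-concordant barrier for $D$ with parameter $\nu$. Then $\langle\nabla\varphi(x),u-x\rangle\le\nu$ for $x,u\in D$ [10, Section 2.3]. Let $M$ be any maximal monotone operator whose domain meets $D$. For $\theta>0$, the operator $\nabla\varphi+\theta M$ is maximal monotone [12] with bounded domain, so it has a zero.

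Fix $\kappa>1$, and suppose that $x_0$ is nearly central:

$$w\in\nabla\varphi(x_0)+\theta M(x_0),\qquad \|w\|_{x_0}^*\le1/(2\kappa).$$

For the next problem, $F=\nabla\varphi$ and $G=\kappa\theta M$, we may take $w_0=\kappa w-(\kappa-1)\nabla\varphi(x_0)$. By (12), $\|x_0-x^*\|_{x_0}\le1+\Gamma$. Hence $\Gamma\le\frac12(1+\Gamma)+(\kappa-1)\nu$, that is,

$$\Gamma\le1+2(\kappa-1)\nu.$$

Multiplying the parameter by a fixed factor therefore costs $O(\nu)$ steps of (3), (14). This is the familiar long-step order from convex programming, now valid for every such $M$.

**EXAMPLE 2 (saddle points).** Let $D=X\times Y$ and $G=0$. Let $f(\xi,\zeta)$ be convex–concave with a saddle point $x^*$, and assume that $F=(\nabla_\xi f,-\nabla_\zeta f)$ satisfies (H1)–(H3). Suppose the duality gap at $x_0=(\xi_0,\zeta_0)\neq x^*$,

$$\delta=\sup_\zeta f(\xi_0,\zeta)-\inf_\xi f(\xi,\zeta_0),$$

is finite. We show that $\lambda\le1/3$ is reached in $O((1+\delta)^2)$ steps by (3), (14), and in $O((1+\delta)^{3/2})$ steps by (23), with absolute constants.

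Taking $y=0$ in (13) and using convexity–concavity gives $\mu\le\delta$. To estimate $\Gamma$, write $(\xi_s,\zeta_s)=x_0+s(x^*-x_0)$ and

$$k(s)=f(\xi_s,\zeta_0)-f(\xi_0,\zeta_s)\qquad(0\le s\le1).$$

Then $k$ is convex, $k(0)=0$, $k'(0)=-\Gamma$, $k(1)\le0$ and $k\ge-\delta$. Condition (H3), applied to each of the two terms, gives $|k'''|\le2(k'')^{3/2}$ almost everywhere. With $r=k''(0)^{1/2}$, it follows that $k''(s)\ge r^2/(1+sr)^2$. Therefore

$$\log(1+r/2)-1\le\int_0^{1/2}sk''(s)\,ds=\tfrac12k'(\tfrac12)-k(\tfrac12)\le2\delta.$$

For $s=1/(2+2r)$ we have $k''\le4r^2$ on $[0,s]$, and so $-\delta\le k(s)\le-s\Gamma+\frac12$. Combining the two estimates gives

$$\Gamma\le(4\delta+2)e^{2\delta+1}.$$

The assertions now follow from the second bounds in (15) and (24). This gives explicit polynomial bounds in the duality gap for problems of the type considered in [8]. We do not claim that these two exponents of $\delta$ are optimal.

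## References

[1] I. K. Argyros, *On the solution and applications of generalized equations using Newton's method*, Appl. Math. (Warsaw) 31 (2004), 229–242.

[2] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[3] P. Dvurechensky and Yu. Nesterov, *Global performance guarantees of second-order methods for unconstrained convex minimization*, CORE Discussion Paper 2018/32.

[4] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

[5] R. Jiang and T. Yoon, *Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212 (2026).

[6] P. Marcotte and J.-P. Dussault, *A note on a globally convergent Newton method for solving monotone variational inequalities*, Oper. Res. Lett. 6 (1987), 35–42.

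[7] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. 22 (2012), 914–935.

[8] A. Nemirovski, *On self-concordant convex–concave functions*, Optim. Methods Softw. 11 (1999), 303–384.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] D. Ralph, *Global convergence of damped Newton's method for nonsmooth equations via the path search*, Math. Oper. Res. 19 (1994), 352–389.

[12] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[13] K. Taji, M. Fukushima and T. Ibaraki, *A globally convergent Newton method for solving strongly monotone variational inequalities*, Math. Program. 58 (1993), 369–383.

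[14] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, *Composite self-concordant minimization*, J. Mach. Learn. Res. 16 (2015), 371–416.

[15] Q. Tran-Dinh, T. Sun and S. Lu, *Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms*, Math. Program. 177 (2019), 173–223.

[16] L. U. Uko, *Generalized equations and the generalized Newton method*, Math. Program. 73 (1996), 251–268.
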